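# (Distributed) Fractional Gradient Descent with Learned Matrix Stepsizes: Stationarity in Every Direction at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed fractional gradient descent (CFGD) certifies a small gradient in one norm, the one defined by its fixed stepsize matrix. We strengthen this guarantee to an inequality between matrices. Let $f$ be non-convex and $\mathbf L$-smooth, with initial gap $\Delta$. We show that CFGD with a learned stepsize matrix, after transmitting $N\ge 2d$ scalars, returns a point $\hat x$ with

$$\mathbb E\big[\nabla f(\hat x)\nabla f(\hat x)^\top\big]\preceq O\Big(\frac{\Delta}{N}+\frac{d^2\Delta}{N^2}\Big)\mathbf L .$$

The leading term does not depend on the dimension $d$, whereas every fixed stepsize and sketch loses a factor of order $d$. For $N\gg d^2$, a single run attains the CFGD bound for all admissible stepsizes and sketches simultaneously, with no loss in the leading constant. A second algorithm attains the dimension-free rate without knowing $\mathbf L$, after a burn-in that is polynomial in $d$ and polylogarithmic in the conditioning. Both results carry over to the distributed setting.

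## 1 Introduction

When communication is scarce, an optimisation method is judged by the stationarity it obtains per transmitted number. We study this trade-off for

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is continuously differentiable and possibly non-convex.

**Assumption 1.** *$f^*:=\inf f$ is finite. We write $\Delta:=f(x_0)-f^*$.*

**Assumption 2 (Matrix Smoothness).** *For some $\mathbf L\succ0$ and all $x,y$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbf L}^2 .$$

A *sketch* is a random positive semi-definite matrix $\mathbf A$ with $\mathbb E\mathbf A=\mathbf I$. With shared randomness, sending $\mathbf Ag$ costs $\operatorname{rank}\mathbf A$ scalars.

Mazumder, Vyas, and Rathore (2026) combine i.i.d. sketches, a stepsize $\mathbf D\succ0$ and a Caputo gradient $\partial^\beta f$. Their methods CFGD-1 and CFGD-2 take the steps $-\mathbf D\mathbf A_t\partial^\beta f(x_t)$ and $-\mathbf A_t\mathbf D\partial^\beta f(x_t)$. Call the pair $(\mathbf D,\mathbf A)$ *admissible* if it satisfies the corresponding condition

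$$\mathbb E[\mathbf{ADLDA}]\preceq\mathbf D\qquad\text{or}\qquad\mathbb E[\mathbf{DALAD}]\preceq\mathbf D.\tag{2}$$

Their main theorem states that, for an admissible pair,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_{\mathbf D}^2\le\frac{\Delta}{c_0T},\qquad c_0=\tfrac12-2\rho-\tfrac12\rho^2 .\tag{3}$$

Here $\rho<0.236$ bounds the relative error of the fractional derivative. If the sketch has expected rank $k$, the run costs $N=kT$ scalars on average.

For a random point $\hat x$, define

$$\mathbf G(\hat x):=\mathbb E\big[\nabla f(\hat x)\nabla f(\hat x)^\top\big].$$

Bound (3) controls the single number $\operatorname{tr}(\mathbf{DG})$ at a uniformly chosen iterate. We show below that admissibility forces $\operatorname{tr}(\mathbf{DL})\le k$. A fixed stepsize must therefore divide its budget among $d$ directions in advance. This paper shows that no such division is needed: every direction can converge as if it had received the whole budget.

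### Related Work

**Matrix-Based Step Size Methods.** For ordinary gradients, (3) with $c_0=1/2$ is the det-CGD theorem of Li, Karagulyan, and Richtárik (2023a). Its variance-reduced successors, det-MARINA and det-DASHA (Li, Karagulyan, and Richtárik 2023b), also bound one weighted norm. Both papers, like Mazumder et al., ask for adaptive matrix stepsizes.

Preconditioners can be learned from uncompressed gradients by multidimensional backtracking (Kunstner et al. 2023), online scaling (Gao et al. 2025) and AdaGrad-type rules (Gratton and Toint 2026).

**Methods with Scalar Queries.** In the Euclidean norm, $O(\operatorname{tr}(\mathbf L)\Delta/\epsilon^2)$ function values suffice. Peng, Tang, and Jia (2026) show that this dependence on the trace is optimal in high dimension. We obtain the corresponding leading term in all weighted norms at the same point.

Natural evolution strategies learn a metric from function values (Wierstra et al. 2014). The matrix update in our second algorithm is closest to that of MiNES (Ye and Zhang 2019), whose analysis concerns quadratic and strongly convex objectives.

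**Fractional Gradient Descent.** Caputo gradients with moving terminals were studied by Shin, Darbon, and Karniadakis (2021). The gradient-proportional terminal and the error bound in Proposition 1 are due to Aggarwal (2024).

**Borrowed Tools.** Our stepsize rule is a log-determinant barrier method for online principal component analysis (Kotłowski and Neu 2019). It is related to the upper barrier of Batson, Spielman, and Srivastava (2012). We also use spherical smoothing (Flaxman, Kalai, and McMahan 2005) and moves to the best of several probes (Bergou, Gorbunov, and Richtárik 2020).

**Takeaway:** We know of no earlier guarantee $\mathbf G\preceq O(\Delta/N)\mathbf L$ with a dimension-free constant after $N$ scalar queries, even when $\mathbf L$ is known.

### Contributions

1. Theorem 1 proves this guarantee for CFGD of any order $\beta$, once $N\gtrsim d^2$. It yields (3) for all admissible pairs at once, up to a factor tending to one. It also allows every $\rho<1$.
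2. Theorem 2 proves the same rate without knowledge of $\mathbf L$, using four function values per iteration. Its leading term has no logarithmic factor.
3. Theorem 3 gives the distributed versions, with no bound on client heterogeneity.
4. Proposition 3 shows that fixed-stepsize CFGD and det-CGD are worse by a factor of order $d$. This gap lies in the algorithms and cannot be closed by a better analysis.

### Preliminaries

**Notations and Symbols.** We write $\|x\|_{\mathbf B}^2=x^\top\mathbf Bx$, $|\mathbf B|$ for the determinant, $\|\mathbf B\|_F$ for the Frobenius norm and $\preceq$ for the Loewner order.

**Definition 1.** *The normalised Caputo derivative of order $\beta\in[0,1)$ along $u$, with terminal $x+hu$, is*
$$\partial^\beta_{u,h}f(x):=(1-\beta)\int_0^1r^{-\beta}\langle\nabla f(x+rhu),u\rangle\,dr .$$
*For $\beta=1$ it is $\langle\nabla f(x),u\rangle$. We put $\kappa:=(1-\beta)/(2-\beta)$.*

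Along coordinate vectors, this is the fractional gradient of Mazumder et al. with their parameter $\delta=0$. Their terminal rule is $|h|=\mu|\langle\nabla f(x),u\rangle|$, where we take $\mu\ge0$, and their $\rho$ equals $\kappa\mu\lambda_{\max}(\mathbf L)$. Order zero gives a divided difference.

Comparing fractional and ordinary derivatives requires a lower curvature bound, which their proof uses implicitly.

**Assumption 3.** *The function $-f$ also satisfies Assumption 2, with the same $\mathbf L$.*

## 2 Compressed Fractional Gradient Descent with Learned Matrix Stepsize

The first algorithm runs CFGD in epochs. Between epochs, it shifts the stepsize towards directions in which sampled gradients have accumulated.

**Algorithm 1 (known $\mathbf L$).** The inputs are $x_0$, $\beta\in[0,1]$, $\mu,\xi\ge0$ and integers $K,m\ge1$. Set $\nu=(d/K)^{1/3}$, $\gamma=1-e^{-\nu}$ and $\mathbf S_0=0$. For $s=0,\dots,K-1$:

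1. Set $\mathbf D_s=(\lambda_s\mathbf L-\mathbf S_s)^{-1}$, where $\lambda_s$ is the unique number for which $\mathbf D_s\succ0$ and $\operatorname{tr}(\mathbf D_s\mathbf L)=1$. Write $\mathbf D_s=\sum_ip_iu_iu_i^\top$ with $u_1,\dots,u_d$ orthonormal for $\|\cdot\|_{\mathbf L}$. Then $p$ is a probability vector.
2. For $t=sm,\dots,sm+m-1$, draw $u=u_i$ with probability $p_i$. Choose any $h$ with $h^2\le\mu^2\langle\nabla f(x_t),u\rangle^2+\xi^2$ and set
$$x_{t+1}=x_t-\partial^\beta_{u,h}f(x_t)\,u .$$
3. Draw $y_s$ uniformly from $x_{sm},\dots,x_{sm+m-1}$ and transmit $g_s=\nabla f(y_s)$. If $g_s=0$, return $y_s$. Otherwise set
$$w_s=\gamma/\|g_s\|^2_{\mathbf D_s},\qquad\mathbf S_{s+1}=\mathbf S_s+w_sg_sg_s^\top .$$

After the last epoch, return $\hat x=y_s$ with probability proportional to $w_s$.

The total cost is at most $K(m+d)$ scalars. In the basis $(u_i)$, step 2 is both CFGD-1 and CFGD-2. The smoothness matrix is then $\mathbf I$, the stepsize is $\operatorname{Diag}(p)$, and the sketch is $e_ie_i^\top/p_i$.

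The second algorithm must also learn the curvature. It uses only order-zero differences along a random line.

**Algorithm 2 (unknown $\mathbf L$).** The inputs are $x_0$, a horizon $T$ and a range parameter $R\ge3$. Set

$$\ell=\ln R,\qquad\sigma=R^{-4},\qquad T_0=(100d\ell)^3,$$
$$\alpha=\min\Big\{\frac1{25},\ \frac12\Big(\frac T{T_0^2}\Big)^{1/4}\Big\},\qquad M=\frac T{\alpha T_0},\qquad\eta=\frac{400d\ell}T .$$

Define a clipping function $\chi$ by $\chi(0)=0$ and its derivative. The derivative $\chi'$ interpolates linearly the values $0,1,1,0$ at $-M,-M/2,-1,1$, and vanishes outside $[-M,1]$. For $r\ge\sigma$ put $\omega(r)=\min\{1,e^{1-r}\}$, and let

$$Z=\int_\sigma^\infty\frac{\omega(r)}r\,dr,\qquad W=\int_\sigma^\infty r\,\omega(r)\,dr .$$

Start from $\mathbf Q_0=\sigma\mathbf I$ and $\tau_0=\sigma$. For $t=0,\dots,T-1$:

1. Put $r_0=\sigma$ and draw, independently:
   - $\theta$ uniform on the unit sphere;
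   - $r_1$ with density $e^{1-r}$ on $[1,\infty)$;
   - $r_2$ with density $\omega(r)/(Zr)$ on $[\sigma,\infty)$;
   - $r_3=r'U^{1/d}$, where $r'$ has density $r\omega(r)/W$ on $[\sigma,\infty)$ and $U$ is independent and uniform on $[0,1]$.
2. Write
$$P_t(z)=x_t+\tau_t\mathbf Q_t^{-1/2}z,\qquad\psi_t(z)=\frac{f(P_t(z))-f(x_t)}{\tau_t},\qquad\phi_t=\chi\circ\psi_t .$$
Evaluate $f$ at the four probes $P_t(r_i\theta)$. Let $x_{t+1}$ minimise $f$ among $x_t$ and these probes.
3. With $a_t=\min\{M,(f(x_t)-f(x_{t+1}))/\tau_t\}$, set
$$\mathbf X_t=\big(\phi_t(r_1\theta)-\phi_t(r_0\theta)\big)\theta\theta^\top+Z\phi_t(r_2\theta)\,(d\,\theta\theta^\top-\mathbf I),\tag{4}$$
$$\mathbf Q_{t+1}=\mathbf Q_t^{1/2}(\mathbf I+\eta\mathbf X_t)\mathbf Q_t^{1/2}+\sigma\mathbf I,\qquad\tau_{t+1}=\tau_t\,\frac{M+a_t}{M+\alpha}.$$
4. Put $y_t=P_t(r_1\theta)$. If $|\psi_t(r_1\theta)|<1$, add $t$ to an initially empty set $\mathcal T$.

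Return $\hat x=y_t$ for $t$ uniform in $\mathcal T$, or $x_0$ if $\mathcal T$ is empty.

## 3 Convergence Analysis

All proofs are in the supplementary material.

**Proposition 1** (Aggarwal 2024). *Under Assumptions 2 and 3, if $\|u\|_{\mathbf L}=1$ then*
$$|\partial^\beta_{u,h}f(x)-\langle\nabla f(x),u\rangle|\le\kappa|h| .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and also Assumption 3 if $\beta<1$. Suppose $\rho:=\kappa\mu<1$. Put $c=(1-\rho^2)/2$ and $\bar\Delta=\Delta+Km\kappa^2\xi^2/2$. Then Algorithm 1 satisfies*

$$\mathbf G(\hat x)\preceq\Big(1+(d/K)^{1/3}\Big)^3\frac{\bar\Delta}{cKm}\,\mathbf L .\tag{5}$$

The gradient-proportional terminal corresponds to $\xi=0$, so that $\bar\Delta=\Delta$. At equal relative error $\rho$, we have $c=c_0+2\rho\ge c_0$.

**Corollary 1.** *(i) For a budget $N\ge2d$, the choice $m=d$, $K=\lfloor N/(2d)\rfloor$ gives*
$$\mathbf G(\hat x)\preceq\frac{16\bar\Delta}{cN}\Big(1+\frac{4d^2}N\Big)\mathbf L .$$
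*(ii) If $\varepsilon>0$, $m\ge d/\varepsilon$, $K\ge d/\varepsilon^3$ and $N=K(m+d)$, then*
$$\mathbf G(\hat x)\preceq(1+\varepsilon)^4\frac{\bar\Delta}{cN}\,\mathbf L .$$

The rate survives when the smoothness matrix is not supplied.

**Theorem 2.** *Let Assumption 1 hold with $R^{-1}\le\Delta\le R$, and let $T_0\le T\le R$. Algorithm 2 uses $4T+1$ function values. For every $\mathbf L$ that satisfies Assumption 2 and $R^{-1}\mathbf I\preceq\mathbf L\preceq R\mathbf I$,*

$$\mathbf G(\hat x)\preceq21\max\Big\{25,\ 2\big(T_0^2/T\big)^{1/4}\Big\}\frac\Delta T\,\mathbf L .\tag{6}$$

*In particular, $\mathbf G(\hat x)\preceq525\,\Delta\mathbf L/T$ when $T\ge T_0^2$.*

Assumption 3 is not needed here. The range parameter enters the bound only through $\ln R$. For any fixed problem with $\Delta>0$, the choice $R=\exp(T^{1/7})$ meets all the conditions, including $T\ge T_0^2$, for large $T$.

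The proof rests on the concavity of $\chi$ near zero. It makes the mean increment of $\mathbf Q_t$ at most a multiple of $\mathbf L$ minus a multiple of $\nabla f\nabla f^\top$. Since $\mathbf Q_t$ stays positive definite, the accumulated gradient terms are bounded by the accumulated multiples of $\mathbf L$.

### All Matrix Stepsizes at Once

**Proposition 2.** *If $(\mathbf D,\mathbf A)$ is admissible and $\mathbb E\operatorname{rank}\mathbf A=k$, then $\operatorname{tr}(\mathbf{DL})\le k$.*

Take $\xi=0$ in Corollary 1(ii). The same output then satisfies

$$\mathbb E\|\nabla f(\hat x)\|^2_{\mathbf D}=\operatorname{tr}(\mathbf{DG})\le(1+\varepsilon)^4\frac{\Delta}{c\,(N/k)}$$

for every admissible pair. This is (3) at equal communication, so the stepsize no longer has to be selected by maximising a determinant.

More generally, $\mathbf G\preceq C\Delta\mathbf L/N$ implies all of the following together:

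- **Directions.** $\mathbb E\langle\nabla f(\hat x),v\rangle^2\le C\Delta\|v\|^2_{\mathbf L}/N$ for every $v$.
- **Layers.** For every block of $d_i$ coordinates, with principal submatrix $\mathbf L_{ii}$, we have $\mathbb E\|\nabla_if(\hat x)\|^2_{\mathbf L_{ii}^{-1}}\le Cd_i\Delta/N$. The sizes of the other layers do not appear.
- **Determinant normalisation.** For $\mathbf D=\mathbf L^{-1}$, we have $\mathbb E\|\nabla f(\hat x)\|^2_{\mathbf D/|\mathbf D|^{1/d}}\le Cd|\mathbf L|^{1/d}\Delta/N$.

**Remark.** We compare with (3) as stated, although it can fail for $\beta<1$ and non-diagonal $\mathbf D$. Take
$$f(x)=\tfrac12x^\top\mathbf Lx,\qquad\mathbf L=\begin{pmatrix}1&2\\2&4+\varepsilon\end{pmatrix},\qquad\mathbf D=\mathbf L^{-1},\qquad\mathbf A=\mathbf I,\qquad x_0=e_1,$$
with coordinate terminals $x+\mu\nabla f(x)$ and a small fixed $\mu>0$. Then $\Delta=1/2$ and $\nabla f(x_1)=-\kappa\mu(1,8+2\varepsilon)^\top$. Hence $\|\nabla f(x_1)\|^2_{\mathbf D}\ge36\kappa^2\mu^2/\varepsilon$, which is unbounded as $\varepsilon\to0$. Algorithm 1 avoids this by taking the Caputo derivative along the direction of the step.

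## 4 Distributed Setting

Let $f=\frac1n\sum_{j=1}^nf_j$, where client $j$ holds the continuously differentiable function $f_j$. All parties share a random seed. Whenever an algorithm needs a value, derivative or gradient of $f$, each client sends that quantity for $f_j$, and the server broadcasts the mean. In Algorithm 1 we use $\mu=0$ and the common terminal offset $h=\xi$.

**Theorem 3.** *Suppose the average $f$ satisfies the hypotheses of Theorem 1 or of Theorem 2. Then the corresponding distributed algorithm satisfies (5) with $c=1/2$, or (6). Each client sends and receives at most $K(m+d)$ or $4T+1$ scalars, respectively.*

Choose $\xi$ so that $\bar\Delta\le2\Delta$. With Algorithm 1, determinant-normalised error $\epsilon^2$ then costs

$$O\big(d|\mathbf L|^{1/d}\Delta/\epsilon^2+d^2\big)$$

scalars per client. The distributed theorem of Mazumder et al. has an error floor proportional to $f^*-\frac1n\sum_jf_j^*$, which leads to complexity of order $\epsilon^{-4}$.

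Variance reduction also removes that floor. When all smoothness matrices equal $\mathbf I$, det-MARINA with Rand-1 bounds $\operatorname{tr}\mathbf G$ by $O((1+d/\sqrt n)\Delta/N)$. For large $n$ this is better than our bound on the trace. In the Loewner order it gives only the same coefficient, and Theorem 3 removes the factor $1+d/\sqrt n$ once $N\gtrsim d^2$.

## 5 Comparison with CFGD and det-CGD

We compare the methods through a lower bound rather than experiments.

**Proposition 3.** *Let $\mathbf L=\mathbf I$. Run CFGD-1 or CFGD-2 for $T$ steps with any order, any $\mu\ge0$ and any admissible pair of expected rank $k$. Suppose $N=kT\ge(1+\mu)d$. Then there are a convex $f$ satisfying Assumptions 1–3, a starting point with $\Delta>0$ and a unit vector $v$ such that every output $\hat x$ in the convex hull of the iterates has*
$$v^\top\mathbf G(\hat x)\,v\ge\frac{d\Delta}{6N}.$$

The case $\mu=0$ is det-CGD. The table summarises the worst-case coefficient $C_N$ in $\mathbf G\preceq C_N\Delta\mathbf L$.

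| Method | Needs $\mathbf L$ | $C_N$ |
|---|---|---|
| CFGD or det-CGD, any fixed admissible pair | yes | at least $d/(6N)$ |
| Algorithm 1, $N\ge2d$ | yes | $O(1/N+d^2/N^2)$ |
| Algorithm 1, $N/d^2\to\infty$ | yes | $(2+o(1))/((1-\rho^2)N)$ |
| Algorithm 2, $N>4T_0^2$ | no | $O(1/N)$ |

## 6 Conclusion

With a learned stepsize, the one-norm guarantee of CFGD becomes a bound on the whole second-moment matrix of the gradient. The leading communication cost is dimension-free, and its order is the same whether or not the smoothness matrix is known.

### Future Work

It remains open whether the term $d^2/N^2$ is necessary and how far the burn-in of Theorem 2 can be reduced. It would also be useful to combine our bound with the $\sqrt n$ gain of variance reduction.

### Limitations

We prove no matching lower bound for arbitrary algorithms. For one prescribed norm and known $\mathbf L$, det-CGD with a suitably chosen sketch already has our leading term. Our gain is that one output serves all norms, and that $\mathbf L$ need not be known.

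We count exact real scalars, not bits or rounds. Both algorithms factorise $d\times d$ matrices. Algorithm 2 covers order zero only, and its constants are too large for practical use.

# Supplementary Material

## A Single Node Case

### Proof of Proposition 1

By Assumptions 2 and 3, the map $r\mapsto\langle\nabla f(x+ru),u\rangle$ is 1-Lipschitz. The weight $(1-\beta)r^{-\beta}$ integrates to one on $[0,1]$. So the error is at most $(1-\beta)|h|\int_0^1r^{1-\beta}dr=\kappa|h|$. For $\beta=1$ the error is zero. ∎

### Proof of Theorem 1

For $\mathbf S\succeq0$ define

$$\Phi(\mathbf S)=\min_{\lambda:\ \lambda\mathbf L\succ\mathbf S}\big\{\lambda-\ln|\lambda\mathbf L-\mathbf S|\big\}.$$

The objective is strictly convex in $\lambda$ and tends to infinity at both ends of its domain. Its derivative is $1-\operatorname{tr}((\lambda\mathbf L-\mathbf S)^{-1}\mathbf L)$. Hence $\lambda_s$ is well defined and is the minimiser for $\mathbf S_s$. Define $\lambda_K$ in the same way.

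**Lemma 1.** *If no $g_s$ vanishes, then $\mathbf S_K\preceq\gamma K(1+\nu)^3\mathbf L$.*

*Proof.* We have $\lambda_s\mathbf L-\mathbf S_{s+1}=\mathbf D_s^{-1}-w_sg_sg_s^\top$ and $w_s\|g_s\|^2_{\mathbf D_s}=\gamma<1$. This matrix is therefore positive definite, with determinant $(1-\gamma)|\mathbf D_s^{-1}|$. Using $\lambda_s$ as a trial value gives $\Phi(\mathbf S_{s+1})\le\Phi(\mathbf S_s)+\nu$.

At the two ends,
$$\Phi(0)=d-d\ln d-\ln|\mathbf L|,\qquad\Phi(\mathbf S_K)\ge\lambda_K-d\ln\lambda_K-\ln|\mathbf L| .$$
Put $z=\lambda_K/d$. Since $\ln z\le2(\sqrt z-1)$,
$$d(\sqrt z-1)^2\le d(z-1-\ln z)\le K\nu .$$
Using $d=K\nu^3$, we get
$$\lambda_K\le(\sqrt d+\sqrt{K\nu})^2=K\nu(1+\nu)^2 .$$
Finally, $\mathbf S_K\preceq\lambda_K\mathbf L$, and $\nu\le\gamma(1+\nu)$ because $e^{-\nu}\le1/(1+\nu)$. ∎

Consider an inner step, and put $q=\langle\nabla f(x_t),u\rangle$ and $\tilde q=\partial^\beta_{u,h}f(x_t)$. Assumption 2 and Proposition 1 give

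$$f(x_{t+1})-f(x_t)\le-q\tilde q+\tfrac12\tilde q^2=-\tfrac12q^2+\tfrac12(\tilde q-q)^2\le-cq^2+\tfrac12\kappa^2\xi^2 .$$

For $\beta=1$ we have $\tilde q=q$, and Assumption 3 is not used.

Conditionally on the past, $q^2$ has mean $\|\nabla f(x_t)\|^2_{\mathbf D_s}$. The matrix $\mathbf D_s$ is fixed before epoch $s$, and $y_s$ is uniform over that epoch. Summing over the epochs that are executed yields

$$\mathbb E\sum_s\|g_s\|^2_{\mathbf D_s}\le\frac{\bar\Delta}{cm}.\tag{7}$$

If no $g_s$ vanishes, Cauchy–Schwarz gives $\sum_sw_s\ge\gamma K^2/\sum_s\|g_s\|^2_{\mathbf D_s}$. By Lemma 1,

$$\mathbb E\big[\nabla f(\hat x)\nabla f(\hat x)^\top\,\big|\,\text{the run}\big]=\frac{\mathbf S_K}{\sum_sw_s}\preceq\frac{(1+\nu)^3}K\Big(\sum_s\|g_s\|^2_{\mathbf D_s}\Big)\mathbf L .$$

If some $g_s$ vanishes, the conditional expectation is zero and the same upper bound holds. Taking expectations and applying (7) proves (5). ∎

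### Proof of Corollary 1

For (i), use $K\ge N/(4d)$ and $(1+\nu)^3\le4(1+d/K)$. For (ii), use $\nu\le\varepsilon$ and $N\le(1+\varepsilon)Km$. ∎

### Proof of Proposition 2

Let $\mathbf Y=\mathbf L^{1/2}\mathbf D^{1/2}$. Under the first condition in (2), put $\mathbf V=\mathbf L^{1/2}\mathbf{DAD}^{-1/2}$. Under the second, put $\mathbf V=\mathbf L^{1/2}\mathbf{AD}^{1/2}$.

In both cases $\mathbb E\mathbf V=\mathbf Y$, $\mathbb E[\mathbf V^\top\mathbf V]\preceq\mathbf I$ and $\operatorname{rank}\mathbf V=\operatorname{rank}\mathbf A$. Every square matrix satisfies $\operatorname{tr}\mathbf B\le\sqrt{\operatorname{rank}\mathbf B}\,\|\mathbf B\|_F$. By Cauchy–Schwarz,

$$\|\mathbf Y\|_F^2=\mathbb E\operatorname{tr}(\mathbf{VY}^\top)\le\sqrt k\,\big(\mathbb E\|\mathbf{VY}^\top\|_F^2\big)^{1/2}\le\sqrt k\,\|\mathbf Y\|_F .$$

Hence $\operatorname{tr}(\mathbf{DL})=\|\mathbf Y\|_F^2\le k$. ∎

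### Proof of Proposition 3

By Proposition 2, $\mathbf D$ has a unit eigenvector $v$ with eigenvalue $\lambda\le k/d$. Let $f(x)=H(\langle v,x\rangle)$, where $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise. Start at $x_0=(3N/d)v$, so that $0<\Delta\le3N/d$.

While $\langle v,x_t\rangle\ge1+\mu$, every segment from $x_t$ to a terminal lies in the region where $\nabla f=v$. The fractional gradient then equals $v$. Under either method, $\langle v,x_t\rangle$ decreases by
$$\zeta_t=\lambda\,v^\top\mathbf A_tv\ge0 .$$

We have $\mathbb E\sum_{t<T}\zeta_t=T\lambda\le N/d$. By Markov's inequality, $\sum_{t<T}\zeta_t\le2N/d$ with probability at least $1/2$. On that event, induction gives $\langle v,x_t\rangle\ge N/d\ge1+\mu$ for all $t\le T$, so $\nabla f(\hat x)=v$. Therefore $v^\top\mathbf Gv\ge1/2\ge d\Delta/(6N)$. ∎

## B Unknown Smoothness Matrix

We use two lemmas, proved in Section D.

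**Lemma 2.** *Under Assumptions 1 and 2, $\nabla f(y)\nabla f(y)^\top\preceq2(f(y)-f^*)\mathbf L$ for all $y$.*

**Lemma 3.** *Let $\theta,r_0,\dots,r_3$ be as in Algorithm 2.*

*(a) Let $\phi:\mathbb R^d\to\mathbb R$ be bounded and continuous, and build $\mathbf X$ from $\phi$ as in (4). Let $e\in\mathbb R^d$. Suppose $\partial_e^2\phi\le\Gamma$ in the sense of distributions, with $\Gamma$ bounded and upper semicontinuous. Then*
$$\mathbb E[e^\top\mathbf Xe]\le\frac Wd\,\mathbb E\,\Gamma(r_3\theta).$$

*(b) For every measurable $F\ge0$, we have $\mathbb EF(r_1\theta)\le W\,\mathbb EF(r_3\theta)$.*

### Proof of Theorem 2

From $R\ge T\ge T_0\ge10^6$ we obtain $\ell\ge13$ and

$$25\le\frac1\alpha\le2T_0^{1/4}\le64d\ell,\qquad25\le M\le T,\qquad Z\le4\ell+1,\qquad W\le\frac52 .$$

The clipping function has the following properties:

- $0\le\chi'\le1$, and $\chi=1/4$ on $[1,\infty)$;
- $\chi(z)\le z/2$ for $z\ge0$, and $\chi(z)\ge-\min\{|z|,M\}$ for $z\le0$;
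- $\chi''$ equals $-1/2$ on $(-1,1)$, equals $2/M$ on $(-M,-M/2)$, and is zero elsewhere, apart from the four breakpoints.

**Step 1: the algorithm is well defined.** The point $x_{t+1}$ is at least as good as each probe. So $-a_t\le\phi_t(r_i\theta)\le1/4$ for $i=0,\dots,3$. Since $\|d\,\theta\theta^\top-\mathbf I\|_F\le d$,

$$\|\mathbf X_t\|_F\le(2+Zd)\max\{\tfrac14,a_t\}\le5d\ell\max\{\tfrac14,a_t\}.\tag{8}$$

Thus $\eta\|\mathbf X_t\|_F\le5d\ell\eta M=2000(d\ell)^2/(\alpha T_0)<1/2$. By induction, $\mathbf Q_t\succeq\sigma\mathbf I$, and each $\mathbf Q_t$ is a bounded random matrix.

**Step 2: bounds on $\tau_t$ and $a_t$.** The update of $\tau_t$ gives
$$(M+\alpha)\tau_{t+1}\le M\tau_t+f(x_t)-f(x_{t+1}).$$
Summing, $M\tau_t+\alpha\sum_{i=1}^t\tau_i\le M\sigma+\Delta$ for every $t\le T$. Also $(M+\alpha)\sigma\le2R^{-3}\le0.01\Delta$. Therefore

$$\tau_t\le\Delta,\qquad\sum_{t<T}\tau_t\le1.01\,\Delta/\alpha .\tag{9}$$

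Since $0\le a_t\le M$, we have $\ln(\tau_{t+1}/\tau_t)\ge(a_t\ln2-\alpha)/M$. Summing and using $\tau_T/\tau_0\le R^5$ gives
$$(\ln2)\sum_{t<T}a_t\le\alpha T+5M\ell .$$
Moreover,
$$\frac{5M\ell}{\alpha T}=\frac{5\ell}{\alpha^2T_0}\le\frac{20\ell}{\sqrt{T_0}}\le0.02 .$$
Together with $\alpha^4\le T/(16T_0^2)$, this yields

$$\sum_{t<T}a_t\le1.5\,\alpha T,\qquad\frac{8\Delta}{M^2}\sum_{t<T}a_t\le\frac{12\alpha^3T_0^2\Delta}T\le0.75\,\frac\Delta\alpha .\tag{10}$$

Bounds (9) and (10) hold on every run.

**Step 3: the matrix inequality.** Condition on the past at time $t$, and write $\mathbb E_t$ for the conditional expectation. Fix $v\in\mathbb R^d$ and put $e=\mathbf Q_t^{1/2}v$. Then $\partial_e\psi_t(z)=\langle\nabla f(P_t(z)),v\rangle$.

By Assumption 2, $f-\frac12\|\cdot\|^2_{\mathbf L}$ is concave. So on each line parallel to $e$, the function $\partial_e\psi_t$ is continuous and locally of bounded variation, and $\partial_e^2\psi_t\le\tau_t\|v\|^2_{\mathbf L}$ as a measure. The function $\chi'(\psi_t)$ is locally Lipschitz. The product rule on these lines gives

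$$\partial_e^2\phi_t=\chi'(\psi_t)\,\partial_e^2\psi_t+\chi''(\psi_t)(\partial_e\psi_t)^2 .$$

The breakpoints of $\chi'$ contribute nothing, because on a line $\psi_t$ meets them with non-zero derivative only countably often.

Where $\psi_t\le-M/2$, we have $f(P_t(z))\le f(x_0)$, so Lemma 2 gives $(\partial_e\psi_t)^2\le2\Delta\|v\|^2_{\mathbf L}$. By Fubini's theorem, $\partial_e^2\phi_t\le\Gamma$ as distributions on $\mathbb R^d$, where

$$\Gamma=\Big(\tau_t+\frac{4\Delta}M\mathbf 1\{\psi_t\le-M/2\}\Big)\|v\|^2_{\mathbf L}-\frac12\mathbf 1\{|\psi_t|<1\}(\partial_e\psi_t)^2 .$$

This function is bounded by Lemma 2. It is upper semicontinuous because the first set is closed and the second is open.

Apply Lemma 3(a), and then Lemma 3(b) to the negative term. Since $P_t(r_3\theta)$ is a probe, $\mathbf 1\{\psi_t(r_3\theta)\le-M/2\}\le2a_t/M$. We obtain

$$d\,\mathbb E_t[e^\top\mathbf X_te]\le\frac52\Big(\tau_t+\frac{8\Delta}{M^2}\mathbb E_ta_t\Big)\|v\|^2_{\mathbf L}-\frac12\mathbb E_t\big[\mathbf 1\{t\in\mathcal T\}\langle\nabla f(y_t),v\rangle^2\big].$$

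The matrix update reads
$$v^\top\mathbf Q_{t+1}v=v^\top\mathbf Q_tv+\eta\,e^\top\mathbf X_te+\sigma\|v\|^2 .$$
Multiply by $d/\eta$, take expectations and sum over $t$. By (9) and (10), the positive terms from $\mathbf X_t$ total at most $4.4\,\Delta\|v\|_{\mathbf L}^2/\alpha$. The terms containing $\sigma$, including $\mathbf Q_0$, total

$$\frac d\eta(T+1)\sigma\|v\|^2\le R^{-2}\|v\|^2\le\Delta\|v\|^2_{\mathbf L}.$$

As $v$ is arbitrary and $\alpha\le1/25$,

$$\frac d\eta\,\mathbb E\mathbf Q_T+\frac12\,\mathbb E\sum_{t\in\mathcal T}\nabla f(y_t)\nabla f(y_t)^\top\preceq\frac{5\Delta}\alpha\,\mathbf L .\tag{11}$$

**Step 4: at least half of the times are accepted.** Taking traces in (11) gives
$$\mathbb E\operatorname{tr}\mathbf Q_T\le\frac{2000\,\ell}{\alpha T}\,dR^2\le dR^2 .$$
Hence the event $\mathcal E=\{\operatorname{tr}\mathbf Q_T\le dR^3\}$ has probability at least $1-1/R\ge1-1/T$. On $\mathcal E$, the arithmetic–geometric mean inequality gives $\ln|\mathbf Q_T|-\ln|\mathbf Q_0|\le7d\ell$.

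In the other direction, $|\mathbf Q_{t+1}|\ge|\mathbf Q_t|\,|\mathbf I+\eta\mathbf X_t|$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. By (8) and (10),
$$\sum_t\|\mathbf X_t\|_F^2\le25(d\ell)^2\big(T/16+1.5\,\alpha MT\big).$$
Using $\alpha M=T/T_0\ge1$, we find that on $\mathcal E$,

$$\sum_t\operatorname{tr}\mathbf X_t\le\frac{7d\ell}\eta+\eta\sum_t\|\mathbf X_t\|_F^2\le0.0175\,T+0.016\,T .\tag{12}$$

The second term of (4) is traceless, so $\operatorname{tr}\mathbf X_t=\phi_t(r_1\theta)-\phi_t(\sigma\theta)$. We have $\|\mathbf Q_t^{-1/2}\theta\|^2_{\mathbf L}\le R^5$. Assumption 2, Lemma 2 and (9) then give

$$\psi_t(\sigma\theta)\le\sigma\sqrt{2\Delta R^5}+\tfrac12\sigma^2\tau_tR^5\le2/R,$$

so $\phi_t(\sigma\theta)\le1/R\le1/T$.

Let $n_+$ and $n_-$ count the times with $\psi_t(r_1\theta)\ge1$ and $\psi_t(r_1\theta)\le-1$, respectively. Then
$$\sum_t\operatorname{tr}\mathbf X_t\ge\frac{n_+}4-\sum_ta_t-1,\qquad n_-\le\sum_ta_t .$$
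By (10) and (12), on $\mathcal E$,

$$n_++n_-\le7.5\,\alpha T+0.134\,T+4\le T/2 .$$

So $\mathcal T$ has at least $T/2$ elements on $\mathcal E$.

**Step 5: the output.** On every run, $f(\hat x)\le f(x_0)+\max_t\tau_t\le f^*+2\Delta$. Use Lemma 2 outside $\mathcal E$, and Step 4 with (11) on $\mathcal E$:

$$\mathbf G(\hat x)\preceq\frac2T\cdot\frac{10\Delta}\alpha\,\mathbf L+\frac{4\Delta}T\,\mathbf L\preceq\frac{21\Delta}{\alpha T}\,\mathbf L .$$

This is (6). The algorithm never uses $\mathbf L$, so the conclusion holds for every matrix allowed in the statement. ∎

## C Distributed Case

### Proof of Theorem 3

Values, gradients and Caputo derivatives with a common $(u,h)$ are all linear in the function. Each broadcast mean therefore equals the corresponding quantity for $f$. By induction, every party can reconstruct the single-node run on $f$ from the shared seed and the broadcasts. Theorems 1 and 2 apply to that run.

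Each scalar used by the run costs one scalar from and one scalar to each client. This gives the stated counts. ∎

## D Proofs of Technical Lemmas

### Proof of Lemma 2

For all $v\in\mathbb R^d$ and $z\in\mathbb R$,
$$0\le f(y+zv)-f^*\le f(y)-f^*+z\langle\nabla f(y),v\rangle+\tfrac12z^2\|v\|^2_{\mathbf L}.$$
The discriminant of this quadratic in $z$ is non-positive, which is the claim. ∎

### Proof of Lemma 3

(a) First let $\phi$ be smooth, with bounded derivatives of all orders. Let $B_r$ be a uniform point in the ball of radius $r$. For smooth $F$, the divergence theorem gives

$$\mathbb E[F(r\theta)\langle\theta,e\rangle]=\frac rd\,\mathbb E\,\partial_eF(B_r)=r^{1-d}\int_0^rs^{d-1}\,\mathbb E\,\partial_eF(s\theta)\,ds .\tag{13}$$

Put $J(r)=\mathbb E[\phi(r\theta)\langle\theta,e\rangle^2]$ and $\bar\phi(r)=\mathbb E\phi(r\theta)$. With $F(z)=\phi(z)\langle z,e\rangle$, identity (13) reads

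$$r^dJ(r)=\int_0^rs^{d-1}\Big(s\,\mathbb E[\partial_e\phi(s\theta)\langle\theta,e\rangle]+\|e\|^2\bar\phi(s)\Big)ds .$$

Differentiate, divide by $r^d$, and apply (13) to $F=\partial_e\phi$:

$$J'(r)+\frac{d\,J(r)-\|e\|^2\bar\phi(r)}r=\frac rd\,\mathbb E\,\partial_e^2\phi(B_r).$$

Now multiply by $\omega(r)$ and integrate over $[\sigma,\infty)$.

- By parts, the first term gives $\mathbb EJ(r_1)-J(\sigma)$.
- The second term gives $Z\,\mathbb E[d\,J(r_2)-\|e\|^2\bar\phi(r_2)]$.

By (4), their sum is $\mathbb E[e^\top\mathbf Xe]$. Given $r'$, the point $r_3\theta$ is uniform in the ball of radius $r'$. Hence

$$\mathbb E[e^\top\mathbf Xe]=\frac Wd\,\mathbb E\,\partial_e^2\phi(r_3\theta).$$

For general $\phi$, apply this identity to $\phi*\varphi_\varepsilon$, where $\varphi_\varepsilon$ is a smooth probability density supported in the ball of radius $\varepsilon$. We have $\partial_e^2(\phi*\varphi_\varepsilon)\le\Gamma*\varphi_\varepsilon$. As $\varepsilon\to0$, the left side converges by dominated convergence. Upper semicontinuity gives $\limsup_{\varepsilon\to0}\Gamma*\varphi_\varepsilon\le\Gamma$ pointwise, and the reverse Fatou lemma completes the proof.

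(b) For $r\ge s\ge1$ we have $s/r\ge e^{-(r-s)}$. The density of $r_3$ at $s\ge1$ is therefore

$$\frac dW\int_s^\infty e^{1-r}\Big(\frac sr\Big)^{d-1}dr\ \ge\ \frac dW\,e^{1-s}\int_s^\infty e^{-d(r-s)}\,dr=\frac{e^{1-s}}W .$$

This is $1/W$ times the density of $r_1$. Both radii are independent of $\theta$, which gives the claim. ∎
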